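# Difference inequalities for integrally convex functions and local minima of their sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inequalities $D_bD_af\ge0$ that hold for every integrally convex function on $\mathbb Z^n$. They imply that a point which minimizes a finite sum of integrally convex functions within $\ell^\infty$-distance $(n+1)!$ is a global minimizer, whatever the number of summands. This distance cannot be reduced below $n^{(1/2-o(1))n}$. For real-valued functions, finitely many of the inequalities already force a local criterion of this kind, but any finite family that does so has $2^{\Omega(n^2)}$ members and a step of length at least $n^{(1/2-o(1))n}$. For $n\ge3$, no family of them forces convex extensibility. We determine all the valid inequalities for integrally convex sets, and for functions when $n\le3$ or $a\in\{-1,0,1\}^n$.

**Mathematics Subject Classification (2020).** 39A12; 52A41; 90C10; 11H06.

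**Keywords.** Integral convexity, lateral convexity, difference operators, local minima, geometry of numbers.

## 1. Introduction

A class of functions on $\mathbb Z^n$ defined by inequalities between second-order differences is closed under addition. For $n\ge3$ the integrally convex functions are not, so they can only be approximated by such classes, from inside or from outside. Approximation from outside raises three problems:

(I) *Valid inequalities:* Which inequalities $D_bD_af\ge0$ hold for all integrally convex functions?

(II) *Local minima:* Do they imply that a minimum over a neighbourhood of fixed size is global? If so, how many are needed, and how long must the steps $a,b$ be?

(III) *Convex extensions:* Do they imply that $f$ extends to a convex function on $\mathbb R^n$?

Favati and Tardella [2] introduced integral convexity and proved that, for a single such function, minimality within $\ell^\infty$-distance $1$ implies global minimality. Murota and Shioura [11] showed that the class is not closed under addition. Murota and Tamura [13] survey the later theory. Sums of integrally convex functions remain convex extensible, but this alone gives no local criterion. For example, the origin minimizes $(x_1-Nx_2)^2+(x_2-1)^2$ within distance $N-1$, but not globally.

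Kiselman [5] characterized integral convexity in the plane by second-order differences. Kiselman and Samieinia [6] defined $A$-lateral convexity for an arbitrary set $A$ of pairs $(a,b)$. Samieinia [15] gave an approximation from inside in every dimension: for a set $C$ of $n3^{n-1}$ pairs of vectors of $\ell^\infty$-length $1$, real-valued $C$-laterally convex functions are integrally convex. Her Example 4.2 shows that the converse fails. Problems (I)–(III) ask how much of the converse can be saved.

Parallelogram inequalities are known for proper subclasses of the integrally convex functions; see Moriguchi, Murota, Tamura and Tardella [9], and Tamura and Tsurumi [16]. For sums of convex functions of prescribed linear forms, a local criterion was given by Murota, Saito and Weismantel [10], in the tradition of Graver [3]. We know of no earlier criterion, with a radius depending only on $n$, for sums of arbitrary integrally convex functions.

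Our main results answer (II). Every finite sum of integrally convex functions has a local criterion of radius $(n+1)!$ (Theorem 5.3). For real-valued functions, the valid inequalities with steps of length at most $4(n+1)!$ already imply a local criterion (Theorem 5.4). Conversely, any finite family of valid inequalities that implies a local criterion, of whatever radius, has at least $2^{n^2/8-O(n)}$ members and a step of length at least $n^{(1/2-o(1))n}$ (Theorem 5.6). The same lower bound holds for the radius (Example 5.5). Thus the least radius and the least step length are both $n^{\Theta(n)}$. We obtain the sharp radius $n^{(1/2+o(1))n}$ for quadratic sums, and for separable convex functions on intersections of integrally convex sets (Theorem 5.7).

The answer to (III) is negative for every $n\ge3$ (Theorem 6.1). Problem (I) is solved for sets in Section 3, as a consequence of a duality theorem of Murota and Tamura [12]. For functions we solve it only when $n\le3$ or $a\in\{-1,0,1\}^n$. Section 4 contains these cases and the sufficient condition on which the general upper bounds rest.

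## 2. Lateral convexity

**2.1. Background.** Functions take values in $\mathbb R\cup\{+\infty\}$ unless they are said to be real-valued. Properties of a set $S$ refer to its indicator function $\mathrm{Ind}_S$, equal to $0$ on $S$ and to $+\infty$ elsewhere. We write $D_af(x)=f(x+a)-f(x)$ and $E_n=\{-1,0,1\}^n$.

**Definition 2.1** ([6], [15]). A function $f$ on $\mathbb Z^n$ *satisfies the pair* $(a,b)\in\mathbb Z^n\times\mathbb Z^n$ if
$$f(x+a)+f(x+b)\le f(x)+f(x+a+b),\qquad x\in\mathbb Z^n. \tag{1}$$
It is *$A$-laterally convex* if it satisfies every pair in $A$.

Condition (1) is symmetric in $a$ and $b$ and is preserved under sums of functions. For real-valued $f$ it says that $D_af(x)\le D_af(x+b)$. Hence a real-valued function satisfying $(a,b)$ and $(a,b')$ also satisfies $(a,b+b')$. This is the *partial addition* of [6].

For $y\in\mathbb R^n$ let $N(y)=\{z\in\mathbb Z^n:\|z-y\|_\infty<1\}$.

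**Definition 2.2** ([2]). The *canonical extension* of $f$ is
$$\operatorname{can}(f)(y)=\min\Big\{\sum_{z\in N(y)}\lambda_zf(z)\ :\ \lambda_z\ge0,\ \sum\lambda_z=1,\ \sum\lambda_zz=y\Big\},$$
where $0\cdot\infty=0$. The function $f$ is *integrally convex* if $\operatorname{can}(f)$ is convex.

Integral convexity is preserved by permutations and sign changes of the coordinates, and by restriction to an integer box.

**2.2. A necessary condition.** Let $V_n$ be the set of pairs satisfied by all real-valued integrally convex functions on $\mathbb Z^n$, and let
$$T_n=\{(a,b)\in\mathbb Z^n\times\mathbb Z^n:\ \langle v,a\rangle\langle v,b\rangle\ge0\ \text{ for all }v\in E_n\}.$$

**Lemma 2.3.** *Let $v\in E_n$, and let $\varphi$ be a function on $\mathbb Z$ whose piecewise linear interpolation $\bar\varphi$ is convex. Then $f(x)=\varphi(\langle v,x\rangle)$ is integrally convex and $T_n$-laterally convex.*

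*Proof.* Jensen's inequality gives $\operatorname{can}(f)(y)\ge\bar\varphi(\langle v,y\rangle)$. Consider the polytope
$$\{u\in\operatorname{conv}N(y):\ \lfloor\langle v,y\rangle\rfloor\le\langle v,u\rangle\le\lceil\langle v,y\rangle\rceil\}.$$
Its vertices are integer points, since $\langle v,\cdot\rangle$ changes by at most $1$ along an edge of a unit cube. Writing $y$ as a convex combination of these vertices gives the reverse inequality. So $\operatorname{can}(f)$ is convex.

If $(a,b)\in T_n$, the numbers $\langle v,x+a\rangle$ and $\langle v,x+b\rangle$ lie between $\langle v,x\rangle$ and $\langle v,x+a+b\rangle$ and have the same sum as the latter two. This gives (1). □

**Lemma 2.4.** *We have $V_n\subseteq T_n$. Every integrally convex function, real-valued or not, is $V_n$-laterally convex.*

*Proof.* For $f(x)=\langle v,x\rangle^2$ we have $D_bD_af=2\langle v,a\rangle\langle v,b\rangle$, which proves the inclusion.

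Let $f$ be integrally convex, let $(a,b)\in V_n$, and suppose that the right side of (1) is finite. Take a finite integer box $P$ containing the four points in (1), and put
$$f_M(y)=\min_{z\in P}\big(f(z)+M\|y-z\|_1\big),\qquad M>0.$$
The infimal convolution of an integrally convex function with a separable convex function is integrally convex (Moriguchi and Murota [8]). Hence the real-valued function $f_M$ satisfies (1). Finally, $f_M\to f$ on $P$ as $M\to\infty$. □

## 3. A characterization for integrally convex sets

We use the following duality theorem.

**Proposition 3.1** (Murota and Tamura [12]). *Let $f:\mathbb Z^n\to\mathbb Z\cup\{+\infty\}$ be integrally convex and $g:\mathbb Z^n\to\mathbb Z$ separable convex. If $\inf(f+g)$ is finite, it equals*
$$\max_{p\in\mathbb Z^n}\Big(\inf_x\big(f(x)-\langle p,x\rangle\big)+\inf_x\big(g(x)+\langle p,x\rangle\big)\Big).$$

The facets of the convex hull of an integrally convex set need not have normals in $E_n$; see [13, Section 2.3]. Nevertheless, such normals suffice to describe its integer points.

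**Theorem 3.2.**

(i) *A subset of $\mathbb Z^n$ is an intersection of integrally convex sets if and only if it is the set of integer solutions of a system of inequalities $\langle v,x\rangle\le c$ with $v\in E_n$ and $c\in\mathbb Z$.*

(ii) *All integrally convex subsets of $\mathbb Z^n$ are $A$-laterally convex if and only if $A\subseteq T_n$.*

*Proof.* Let $S\ne\emptyset$ be integrally convex and let $z\in\mathbb Z^n\setminus S$. Apply Proposition 3.1 to $f=\mathrm{Ind}_S$ and $g(x)=\|x-z\|_1$. The second infimum is $\langle p,z\rangle$ for $p\in E_n$, and $-\infty$ for all other $p$. So some $v\in E_n$ satisfies
$$\langle v,z\rangle-\sup_{x\in S}\langle v,x\rangle=\min_{x\in S}\|x-z\|_1\ge1.$$
Thus $S$ is defined by inequalities of the stated kind, and so is any intersection of such sets. Conversely, each of these inequalities defines an integrally convex set by Lemma 2.3. This proves (i).

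By (i) and Lemma 2.3, integrally convex sets are $T_n$-laterally convex. If $(a,b)\notin T_n$, choose $v\in E_n$ with $\langle v,a\rangle>0>\langle v,b\rangle$. The integrally convex set $\{x:\langle v,x\rangle\le\langle v,a\rangle-1\}$ contains $0$ and $a+b$ but not $a$. This proves (ii). □

Systems as in (i) with at most two nonzero coefficients in each inequality are studied by Kimura, Makino, Yamada and Yoshizumi [4].

## 4. Inequalities for integrally convex functions

We begin with the midpoint inequality of Favati and Tardella, in the one situation where it is linear in $f$.

**Lemma 4.1.** *If $a,b\in\mathbb Z^n$ and $\|b-ma\|_1\le m$ for some integer $m\ge0$, then $(a,b)\in V_n$.*

*Proof.* Let $f$ be real-valued and integrally convex, and let $c\in\mathbb Z^n$ with $\|c\|_1\le1$. The midpoint $y$ of $x$ and $x+2a+c$ has $N(y)=\{x+a,\,x+a+c\}$. Hence
$$f(x+a)+f(x+a+c)=2\operatorname{can}(f)(y)\le f(x)+f(x+2a+c).$$
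So $(a,a+c)\in V_n$. By hypothesis, $b$ is a sum of $m$ vectors of the form $a+c$, and partial addition completes the proof. □

The lemma applies only when $b$ is close to an integer multiple of $a$. For long vectors $a$, this is much more restrictive than being close to the line through $a$. The next theorem removes the restriction, at a cost independent of $a$.

**Theorem 4.2.** *If $a,b\in\mathbb Z^n$ and*
$$\|b-ta\|_1\le t-n\qquad\text{for some real }t, \tag{2}$$
*then $(a,b)\in V_n$.*

*Proof.* Let $f$ be real-valued and integrally convex, and fix $x\in\mathbb Z^n$. Put $m=\lfloor t\rfloor$ and $y=x+(t-m)a$. Convexity of $\operatorname{can}(f)$ on the line $x+\mathbb Ra$ gives
$$D_af(x)\le\operatorname{can}(f)(y+a)-\operatorname{can}(f)(y).$$
Let the weights $\lambda_z$ attain the minimum defining $\operatorname{can}(f)(y)$. Since $N(y+a)=N(y)+a$, the same weights are admissible at $y+a$. The right side is therefore at most $\sum\lambda_zD_af(z)$. Hence some $z\in N(y)$ satisfies
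$$D_af(x)\le D_af(z).$$

The point $z$ depends on $f$, but the following estimate holds for every choice. The integer vector $b'=x+b-z$ satisfies
$$\|b'-ma\|_1\le\|b-ta\|_1+\|y-z\|_1<t.$$
The left side is an integer, so it is at most $m$. Lemma 4.1 now gives $D_af(z)\le D_af(z+b')=D_af(x+b)$. □

In two cases Lemma 4.1 already gives the complete answer to (I).

**Theorem 4.3.** *Suppose that $a\in E_n$ or that $n\le3$. Then $(a,b)\in V_n$ if and only if $(a,b)\in T_n$.*

*Proof.* Necessity is in Lemma 2.4. Let $(a,b)\in T_n$ with $a\ne0$.

Suppose first that $a\in E_n$. By symmetry we may assume that $a=e_1+\dots+e_r$ and $b_1\ge\dots\ge b_r$. Put $s=\lceil r/2\rceil$ and $m=b_s$. Define $v\in E_n$ by
$$v_i=\begin{cases}-1,&i<s,\\ 2s-r,&i=s,\\ 1,&s<i\le r,\\ -\operatorname{sgn}b_i,&i>r.\end{cases}$$
Then $\langle v,a\rangle=1$, so $0\le\langle v,b\rangle=m-\|b-ma\|_1$. Thus Lemma 4.1 applies.

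Now let $n=3$; for $n<3$ use the same argument with the missing coordinates equal to zero. We may assume that $a+b$ satisfies $x_1\ge x_2\ge x_3\ge0$. It also satisfies one of the inequalities $\pm(x_1-x_2-x_3)\ge0$. Since $(a,b)\in T_3$, both $a$ and $b$ satisfy the same inequalities. According to the sign, one of the identities
$$x=(x_1-x_2-x_3)(1,0,0)+(x_2-x_3)(1,1,0)+x_3(2,1,1),$$
$$x=(x_2+x_3-x_1)(1,1,1)+(x_2-x_3)(1,1,0)+(x_1-x_2)(2,1,1)$$
expresses both $a$ and $b$ as nonnegative integer combinations of the same three vectors. Any two of these three vectors, equal or not, form a pair in $V_3$, by Lemma 4.1 with $m=1$ or $m=2$. Partial addition in each argument gives $(a,b)\in V_3$. □

In particular, consider the pairs $(e_k,e_k+c)$ with $c\in E_n$ and $c_k=0$, which make up the set $C$ of [15]. Exactly those with $\|c\|_1\le1$ belong to $V_n$.

## 5. Local minima

We say that $F$ has *property $(L_r)$* if every point $x$ with $F(x)<\infty$ that minimizes $F$ on $\{y\in\mathbb Z^n:\|y-x\|_\infty\le r\}$ is a global minimizer.

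**5.1. Upper bounds.** The first lemma is the usual descent argument for test sets; compare [3], [10].

**Lemma 5.1.** *Suppose that every $d\in\mathbb Z^n$ with $\|d\|_\infty>r$ can be written as $d=a+b$, where $F$ satisfies $(a,b)$ and $\|a\|_1,\|b\|_1<\|d\|_1$. Then $F$ has property $(L_r)$.*

*Proof.* Let $F(x)$ be finite but not minimal. Choose $d$ of least $\ell^1$-norm with $F(x+d)<F(x)$. If $\|d\|_\infty>r$, then (1) gives $F(x+a)+F(x+b)<2F(x)$, contrary to the choice of $d$. □

**Lemma 5.2.** *Let $c\ge1$ and $y\in\mathbb R^n$, with $|y_k|>c\,n!$. There are $a\in\mathbb Z^n$ and $\theta>0$ such that*
$$c\theta+\|a-\theta y\|_1<1,\qquad a_k=\theta y_k.$$

*Proof.* The set
$$\{\theta y+u:\ \theta\in\mathbb R,\ u\in\mathbb R^n,\ u_k=0,\ c|\theta|+\|u\|_1<1\}$$
is convex and symmetric about the origin. Its volume is $2^n|y_k|/(c\,n!)>2^n$. By Minkowski's theorem it contains a nonzero integer point $a$. Since $\|u\|_1<1$, this point has $\theta\ne0$. Replace $a$ by $-a$ if necessary. □

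Note that $0<\theta<1$ and $a\in N(\theta y)$. In particular, if $y=d/s$ with $d\in\mathbb Z^n$ and $s\ge1$, then each $a_i$ lies between $0$ and $d_i$, and $a\notin\{0,d\}$. Therefore
$$\|a\|_1<\|d\|_1,\qquad\|d-a\|_1<\|d\|_1. \tag{3}$$

**Theorem 5.3.** *Every $V_n$-laterally convex function has property $(L_r)$ with $r=(n+1)!$. In particular, this holds for every finite sum of integrally convex functions on $\mathbb Z^n$.*

*Proof.* Let $\|d\|_\infty>(n+1)!$. Apply Lemma 5.2 with $y=d$ and $c=n+1$, and put $b=d-a$ and $t=1/\theta-1$. Then
$$\|b-ta\|_1=\frac{\|\theta d-a\|_1}{\theta}<\frac1\theta-(n+1)=t-n.$$
By Theorem 4.2, $(a,b)\in V_n$. Now use (3) and Lemma 5.1. The statement about sums follows from Lemma 2.4. □

For real-valued functions, finitely many pairs suffice.

**Theorem 5.4.** *Let $R=4(n+1)!$, and let $A_n$ be the set of pairs which satisfy (2) and have $\|a\|_\infty,\|b\|_\infty\le R$. Every integrally convex function is $A_n$-laterally convex, and every real-valued $A_n$-laterally convex function has property $(L_R)$.*

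*Proof.* The first assertion follows from Theorem 4.2 and Lemma 2.4.

Let $\|d\|_\infty>R$. Put $s=\lceil\|d\|_\infty/R\rceil$ and $y=d/s$. Then
$$(2n+1)\,n!<R/2<\|y\|_\infty\le R.$$
Take $a$ and $\theta$ from Lemma 5.2 with $c=2n+1$, and put $t=1/\theta$. Write $d=d^1+\dots+d^s$, where
$$d^j=\lfloor jy\rfloor-\lfloor(j-1)y\rfloor\in N(y)$$
and rounding is coordinatewise. Then
$$\|d^j-ta\|_1\le n+\|y-ta\|_1<t-n-1.$$
So $(a,d^j)$ satisfies (2) with parameter $t$, and $(a,d^1-a)$ satisfies it with parameter $t-1$. The vectors $a$ and $d^j$ lie in a common closed orthant and have $\ell^\infty$-norm at most $R$. Hence all these pairs belong to $A_n$.

By partial addition, a real-valued $A_n$-laterally convex function satisfies $(a,d-a)$. Again (3) and Lemma 5.1 apply. □

**5.2. Lower bounds.** Call a primitive vector $d\in\mathbb Z^n$ *binary-determined* if it spans the kernel of an $(n-1)\times n$ matrix with entries in $\{0,1\}$. Such vectors can be long, and there are many of them.

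For the length, let $\chi(m)$ be the largest absolute value of an entry in the inverse of an invertible $m\times m$ matrix with entries in $\{0,1\}$. Alon and Vu [1] proved that $\chi(m)=m^{(1/2+o(1))m}$. Take such a matrix $M$ of order $n-1$ with $|(M^{-1})_{ij}|=\chi(n-1)$, and append the column $e_j$. A primitive vector $d$ in the kernel has $d_n\ne0$ and $d_i=-d_n(M^{-1})_{ij}$. Thus some binary-determined vector satisfies
$$\|d\|_\infty\ge\chi(n-1)\ge n^{(1/2-o(1))n}. \tag{4}$$

For the number, note that $d$ is binary-determined if $d_1=1$ and every later coordinate is minus the sum of a set of earlier ones. Start with the $2m+1$ coordinates
$$1,\ -1,1,\ -2,2,\ \dots,\ -2^{m-1},2^{m-1}.$$
Each remaining coordinate may then be any of $0,-1,\dots,-(2^m-1)$. With $m=\lfloor n/4\rfloor$ we obtain
$$2^{m(n-2m-1)}=2^{n^2/8-O(n)} \tag{5}$$
pairwise nonparallel binary-determined vectors.

**Example 5.5.** Let $d$ satisfy (4), let $w^1,\dots,w^{n-1}$ be the rows of its matrix, and choose $k$ with $|d_k|=\|d\|_\infty$. By Lemma 2.3,
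$$F(x)=d_k^2\sum_{i=1}^{n-1}\langle w^i,x\rangle^2+(x_k-d_k)^2$$
is a sum of $n$ integrally convex functions. We have $F(x)\ge d_k^2=F(0)$ for all $x\notin\mathbb Zd$, while $F(d)=0$. So $(L_r)$ fails for every $r<\|d\|_\infty$. The same holds if the first $n-1$ summands are replaced by the indicator functions of the sets $\{x:\langle w^i,x\rangle=0\}$.

This example bounds the radius. It leaves open the possibility that a few short pairs give a local criterion of some very large radius. The next theorem excludes this.

**Theorem 5.6.** *Let $n\ge2$, and let $A$ be a finite set of pairs with the following properties:*

(i) *every real-valued integrally convex function on $\mathbb Z^n$ is $A$-laterally convex;*

(ii) *for some finite $r$, every real-valued $A$-laterally convex function has property $(L_r)$.*

*Then every binary-determined vector has a nonzero multiple that occurs in a pair of $A$. Consequently $|A|\ge2^{n^2/8-O(n)}$, and some vector occurring in $A$ has $\ell^\infty$-norm at least $n^{(1/2-o(1))n}$.*

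*Proof.* By (i) and Lemma 2.4, $A\subseteq T_n$. Let $d$ span the kernel of the $\{0,1\}$-matrix $W$, and suppose that no nonzero multiple of $d$ occurs in $A$. Put
$$G(x)=\sum_{v\in E_n,\ \langle v,d\rangle=0}\langle v,x\rangle^2.$$

Let $(a,b)\in A$ with $a,b\ne0$. There are rows $w,w'$ of $W$ with $\langle w,a\rangle\ne0$ and $\langle w',b\rangle\ne0$. At least one of the vectors
$$w,\qquad w',\qquad w-w'$$
is orthogonal to neither $a$ nor $b$. All three are orthogonal to $d$, and all three belong to $E_n$ because $W$ has entries in $\{0,1\}$. Since $(a,b)\in T_n$, every term of $D_bD_aG$ is nonnegative. Hence $D_bD_aG\ge2$.

As $A$ is finite, $G-\varepsilon\|x\|_2^2$ is $A$-laterally convex for some $\varepsilon>0$. By Lemma 2.3, so is
$$F(x)=G(x)-\varepsilon\|x\|_2^2+\varepsilon r\|x\|_1.$$
If $\|x\|_\infty\le r$, then $F(x)\ge0=F(0)$. But $F(jd)\to-\infty$ as $j\to\infty$, contradicting (ii).

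The numerical bounds follow from (4) and (5), since each pair contains only two vectors. □

**5.3. Two cases with a sharp exponent.** Both versions of Example 5.5 are optimal within their classes, up to a factor $n^{o(n)}$.

**Theorem 5.7.** *A function $F$ on $\mathbb Z^n$ has property $(L_r)$ in each of the following cases.*

(i) *$F$ is the sum of a separable convex function and finitely many indicator functions of integrally convex sets, and $r=n^{(n+1)/2}$.*

(ii) *$F$ is a polynomial of degree at most two and a finite sum of integrally convex functions, and $r=(c\sqrt n\log 2n)^n$, where $c$ is an absolute constant.*

*Proof.* (i) By Theorem 3.2 and Lemma 2.3, $F$ is $T_n$-laterally convex. The rest is the standard estimate for Graver test sets. Given $d\in\mathbb Z^n$, consider the cone
$$K=\{x\in\mathbb R^n:\ \langle v,x\rangle\ge0\text{ for all }v\in E_n\text{ with }\langle v,d\rangle\ge0\}.$$
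It contains $d$ and lies in an orthant, and any two of its integer points form a pair in $T_n$. By Cramer's rule and Hadamard's inequality, its extreme rays are spanned by integer vectors of $\ell^\infty$-norm at most $n^{(n-1)/2}$.

Write $d$ as a nonnegative combination of at most $n$ of these vectors. If $\|d\|_\infty>r$, one of them, say $a$, has a coefficient greater than $1$. Then $d-a$ is a nonzero integer point of $K$, and Lemma 5.1 applies.

(ii) Suppose that $x$ is not a global minimizer. Adding $\varepsilon\|\cdot-x\|_2^2$ for a small $\varepsilon>0$ preserves this and the hypotheses. Moreover, a point better than $x$ for the new function is also better for the old one. By Lemma 4.1 the quadratic part of $F$ is positive semidefinite, so we may now assume it positive definite. Let $q$ be its symmetric bilinear form, so that $D_bD_aF=2q(a,b)$. In the rest of the proof, lengths $|\cdot|$, orthogonality and volumes refer to $q$.

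Call $z\in\mathbb Z^n$ a *Voronoi vector* if
$$q(a,z)\le q(a,a)\qquad\text{for all }a\in\mathbb Z^n. \tag{6}$$
Each $e_k$ is a Voronoi vector, because $(a,a-e_k)\in V_n$. Choose $d$ of least length with $F(x+d)<F(x)$. Then $d$ is also a Voronoi vector. Indeed, if $q(a,d-a)>0$, then $a$ and $d-a$ are shorter than $d$, and (1) shows that one of them improves on $x$.

We use two results from Regev and Stephens-Davidowitz [14]. A lattice is *stable* if it has covolume $1$ and none of its sublattices has smaller covolume.

* The canonical filtration $0=\Lambda_0\subset\dots\subset\Lambda_s=\mathbb Z^n$ by primitive sublattices has the following property. Let $U_i$ be the orthogonal complement of $\operatorname{span}\Lambda_{i-1}$ in $\operatorname{span}\Lambda_i$, and let $n_i=\dim U_i$. The projection of $\Lambda_i$ onto $U_i$ is $\delta_i$ times a stable lattice, where $0<\delta_1\le\dots\le\delta_s$.
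* A stable lattice of rank $m$ has covering radius at most $c_0\sqrt m\log2m$, where $c_0$ is an absolute constant.

Put $\kappa=2c_0\log2n$. Rounding successively in $U_j,\dots,U_1$ shows that the squared covering radius of $\Lambda_j$ is at most $\frac14\kappa^2\sum_{i\le j}n_i\delta_i^2$.

Let $z$ be a Voronoi vector, with components $z^i\in U_i$. By (6), the origin is a nearest point of $\Lambda_j$ to $\frac12(z^1+\dots+z^j)$. Hence
$$\sum_{i\le j}|z^i|^2\le\kappa^2\sum_{i\le j}n_i\delta_i^2,\qquad j=1,\dots,s.$$
Multiply the $j$-th inequality by $\delta_j^{-2}-\delta_{j+1}^{-2}\ge0$, where $\delta_{s+1}^{-2}=0$, and add. This gives
$$\sum_i\delta_i^{-2}|z^i|^2\le\kappa^2n.$$

Let $\Phi$ be the linear map acting on $U_i$ as multiplication by $\delta_i^{-1}$. It maps $\mathbb Z^n$ to a lattice of covolume $1$, and every Voronoi vector to a vector of length at most $\kappa\sqrt n$. The volume of the parallelepiped spanned by $\Phi d$ and the vectors $\Phi e_j$, $j\ne k$, is the absolute value of $d_k$. Hadamard's inequality therefore gives $\|d\|_\infty\le(\kappa\sqrt n)^n$. □

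## 6. Convex extensions

In the plane, Kiselman's characterization [5] gives a positive answer to (III). In higher dimensions the answer is negative even if infinitely many pairs are allowed. Moriguchi and Murota [7] showed that positive semidefiniteness of a discrete Hessian does not imply convex extensibility. The function below satisfies all valid inequalities of the form (1) at once.

**Theorem 6.1.** *For every $n\ge3$ there is a $T_n$-laterally convex function $F:\mathbb Z^n\to\mathbb Z$ with no convex extension. Hence, if every real-valued integrally convex function on $\mathbb Z^n$ is $A$-laterally convex, then some real-valued $A$-laterally convex function is not convex extensible.*

*Proof.* Projection onto the first three coordinates maps $T_n$ into $T_3$, so it is enough to treat $n=3$. Write $\mathbf 1=(1,1,1)$, $\sigma(x)=x_1+x_2+x_3$ and $\varphi(t)=\max\{t(t-2),0\}$.

The second difference $\varphi(t-1)-2\varphi(t)+\varphi(t+1)$ vanishes at $t=1$ and is positive at every other integer. Thus, for integers with $\alpha\beta>0$,
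$$D_\beta D_\alpha\varphi(s)=0\quad\Longrightarrow\quad\{s,\ s+\alpha+\beta\}=\{0,2\}. \tag{7}$$
Define
$$G(x)=\sum_{i<j}\varphi(1+x_i-x_j)+\sum_{k=1}^3\varphi\big(\sigma(x)-2x_k\big)+\max\{\sigma(x)-4,0\}.$$
Each of the seven terms is $T_3$-laterally convex by Lemma 2.3. We claim that
$$D_bD_aG(0)\ge1\qquad\text{for }(a,b)\in T_3,\quad a,b\ne0. \tag{8}$$

Otherwise each term contributes zero. For the first three terms, (7) gives $(a_i-a_j)(b_i-b_j)=0$ for all $i<j$. One of the vectors $a,b$ therefore has two vanishing coordinate differences, and so is a multiple of $\mathbf1$. Say $a=\alpha\mathbf1$ with $\alpha\ne0$.

Put $\beta_k=\sigma(b)-2b_k$. For the next three terms, (7) shows that for each $k$ either $\beta_k=0$ or $\alpha=\beta_k=1$. The $\beta_k$ have the same parity, and they are not all zero since $b\ne0$. Hence $a=b=\mathbf1$. But then the last term contributes $2$. This proves (8).

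Let $F(0)=G(0)-1$ and $F(x)=G(x)$ for $x\ne0$. Consider a pair $(a,b)\in T_3$ with $a,b\ne0$; then $a+b\ne0$. The change at the origin can decrease $D_bD_aG(x)$ only if $x=0$ or $x=-a-b$, and then only by $1$. In these two cases apply (8) to $(a,b)$ and to $(-a,-b)$, respectively. Thus $F$ is $T_3$-laterally convex.

Finally, $\mathbf1$ is the barycentre of $0$, $(2,1,1)$, $(1,2,1)$ and $(1,1,2)$. The function $G$ vanishes at all five points, so
$$4F(\mathbf1)=0>-1=F(0)+F(2,1,1)+F(1,2,1)+F(1,1,2).$$
Hence $F$ has no convex extension. The last assertion follows from $V_n\subseteq T_n$. □

**Conclusion.** In every dimension there is a class of real-valued functions, defined by finitely many second-order differences, that contains all real-valued integrally convex functions and has a local criterion for minima. The least possible radius and step length are both $n^{\Theta(n)}$, and at least $2^{n^2/8-O(n)}$ pairs are needed. For $n\ge3$, every such class contains functions without a convex extension. We have not determined whether $V_n=T_n$ for $n\ge4$. If equality holds, the proof of Theorem 5.7(i) reduces the radius $(n+1)!$ for general sums to $n^{(n+1)/2}$, which matches the exponent of the lower bound.
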